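# On the optimal convergence rate of coordinate descent methods for Gaussian linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine, up to a constant factor in the exponent, the best convergence rate that any choice of working columns can give to coordinate descent with exact line search, when the $m\times n$ coefficient matrix and the solution are independent and standard Gaussian. With probability tending to one as $n\to\infty$, uniformly in $m\ge n$, the relative squared error in the energy norm after $k$ steps is at least $n^{-3}m^{-8k/n}$ for every column sequence. For some sequence it is at most $m^{-ck/n}$ for all $k\ge n^{5/2}$, where $c>0$ is an absolute constant. The optimal exponent therefore has order $(\ln m)/n$. This includes square matrices, for which the Bai–Wu bound for the greedy randomized method gives only order $n^{-3}$. For nearly square matrices, the sequence that we construct uses knowledge of the solution.

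**KEYWORDS**
column selection, coordinate descent method, Gaussian matrix, linear least-squares problem, lower bound

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have linearly independent columns $A_{(1)},\dots,A_{(n)}$, and let $x_\star$ minimize $\|b-Ax\|$. Given a sequence of column indices $j_0,j_1,\dots$, coordinate descent computes

$$x_{k+1}=x_k+\frac{A_{(j_k)}^T(b-Ax_k)}{\|A_{(j_k)}\|^2}\,e_{j_k}.\tag{1}$$

We measure the error by the *energy* $\mathcal E_k=\|A(x_k-x_\star)\|^2$, and call $\liminf_{k\to\infty}(-k^{-1}\ln\mathcal E_k)$ the *exponent* of the sequence. We write $\lambda=\lambda_{\min}(A^TA)$.

The randomized coordinate descent (**RCD**) method of Leventhal and Lewis [1] has the convergence factor $1-\lambda/\|A\|_F^2$. Bai and Wu [2] kept the iteration (1), changed the selection criterion, and obtained the greedy randomized coordinate descent (**GRCD**) method. Their bound is only marginally better, yet on their Gaussian test problems GRCD needs about a quarter as many steps. This raises the question of how much can be gained on these problems by column selection alone.

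Other analyses also concern particular rules. Nutini et al. [3] bounded the Gauss–Southwell rule through strong convexity in the 1-norm, and Su et al. [4] obtained pathwise and slightly sharper bounds for the Kaczmarz counterpart of GRCD. Oswald and Zhou [5] showed that reordering improves the general estimate for cyclic sweeps, whose worst case was studied by Sun and Ye [6]. All these estimates deteriorate with the conditioning.

The best possible sequence is studied in control theory through the stabilizability radius [7]. Dettmann, Jungers, and Mason [8] bounded this radius from below by a volume argument for nonsingular matrices; see Dettmann and Zhang [9] for singular ones. We know of no earlier determination of the optimal rate of (1) on large Gaussian problems.

In this paper, we prove that with high probability the optimal exponent for the Gaussian problems of Bai and Wu has order $(\ln m)/n$ for all $m\ge n$. The lower bound on the error adapts the volume argument of [8]. Our main contribution is the matching construction for nearly square matrices. A step of (1) annihilates an entry of the normal-equation residual. If it is taken at the right moment, it also nearly annihilates the same entry of the *error*, and we show that such moments can be arranged for almost all coordinates, again and again. After a starting phase, $O(n)$ steps then gain a power of $n$, even though the matrix may be ill conditioned.

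The idea of freezing a coordinate when a walk reaches a prescribed value comes from the discrepancy algorithm of Lovett and Meka [10]. Dropping variables at sign changes is familiar from homotopy methods [11].

Section 2 contains the preliminaries, and Section 3 proves the lower bound. Section 4 gives the construction. Section 5 establishes the main theorem, and Section 6 concludes.

## 2 | PRELIMINARIES AND NOTATION

We use $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $S$, $v_S$ is the restriction of a vector (padded by zeros when convenient), $G_S$ is a column submatrix, and $H_{SS}$ is a principal submatrix.

In the *Gaussian problem*, all entries of $A$ and $x_\star$ are independent and standard normal, $x_0=0$, and $b=Ax_\star+r_o$ with $A^Tr_o=0$. The vector $r_o$ does not affect (1). *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the values of $m$ under consideration.

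Put $G=A/\sqrt m$, with columns $g_j$, and $a_j=g_j/\|g_j\|$. Let $H_{ij}=a_i^Ta_j$ for $i\ne j$, and $H_{jj}=0$. For an iterate $x$, define

$$z_j=\|A_{(j)}\|(x_\star-x)_j,\qquad h=Hz,\qquad s=z+h.$$

Then $\mathcal E=z^T(I+H)z$ and $s_j=a_j^T(b-Ax)$. We call $h_j$ the *field* at $j$. The step (1) with index $j$, called *relaxing* $j$, is

$$z_j\leftarrow-h_j.\tag{2}$$

It has length $|s_j|$, lowers the energy by $s_j^2$, and leaves $h_j$ unchanged.

To *solve on* $U$ means to minimize the energy over the entries in $U$. This is an orthogonal projection in the energy norm. Relaxing an index of $U$ with largest $|s_j|$ multiplies the squared energy distance to the minimizer by at most $1-\lambda_{\min}(I+H_{UU})/|U|$. Hence

$$C|U|\ln n\,/\,\lambda_{\min}(I+H_{UU})\tag{3}$$

steps carry out the solve to within $n^{-20}\sqrt{\mathcal E}$ in the energy norm.

Of the GRCD criterion we need only that it always selects an index with $s_j^2\ge\frac12\|s\|_\infty^2$. Its convergence estimate is as follows.

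**Theorem 1** (See Bai and Wu [2]). *For $A$ of full column rank and $n\ge2$, there is $\beta\in(1,1+\frac1{2n-2}]$ such that GRCD satisfies*

$$\mathbb E\,\mathcal E_k\le\Big(1-\frac{\beta\lambda}{\|A\|_F^2}\Big)^{k-1}\Big(1-\frac{\lambda}{\|A\|_F^2}\Big)\mathcal E_0,\qquad k\ge1.$$

The exponent of this bound is always $O(1/n)$. For square Gaussian matrices, $\lambda$ typically has order $1/n$ [12], so the exponent has order $n^{-3}$.

Throughout, we set

$$\varphi=n^{-\alpha},\qquad\rho=n^{-1/10},$$

where $\alpha\le1/100$ is a sufficiently small positive absolute constant. The letters $c$ and $C$ denote positive absolute constants that do not depend on $\alpha$, and $n$ is large in terms of $\alpha$.

**Lemma 1.** *W.h.p., (a) and (b) hold, and so do (c) and (d) if $m\le n/\varphi$.*

*(a) $\frac12\le\|g_j\|\le2$ for all $j$, $\|G\|\le3$, $\|H\|^2\le Cn/m$, and $\|H_{SS}\|^2\le C|S|(\ln n)/m$ for all $S$.*

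*(b) $\lambda\ge cmn^{-5/2}$. Moreover, $\|G_S^\dagger\|\le30(n/p)^2$ whenever $|S|\le n-p$ for an integer $p\in[\sqrt n,n/2]$.*

*(c) For every $P$ with $|P|\ge\sqrt n$, all but $\sqrt n$ indices $j\notin P$ satisfy $c|P|/m\le\sum_{i\in P}H_{ji}^2\le C|P|/m$.*

*(d) For every $v\ne0$ with at most $2\varphi n$ nonzero entries and every $t\in[\varphi^{1/2},1]$, at most $Ctn$ indices satisfy $|(Hv)_j|\le t\|v\|/\sqrt m$.*

*Proof.* We use two facts about a standard Gaussian $m\times q$ matrix $Z$ with $q\le m$. Its singular values lie within $\sqrt q+u$ of $\sqrt m$ except with probability $2e^{-u^2/2}$ [13, Theorem II.13]. For $q\ge2$ and $d=m-q+1$, we have $\Pr(\|Z^\dagger\|\ge et\sqrt m/d)\le t^{-d}$ [14, Proposition A.3].

For (a), apply the first fact to $A$ with $u=\sqrt n$, and to all $A_S$ with $|S|\ln n\le n$, taking $u^2=6|S|\ln n$. Then use $\|H_{SS}\|\le8\|G_S^TG_S-I\|$. Larger sets are covered by the bound on $\|H\|$.

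For (b), note that $m-n+p\ge mp/n$ for $1\le p\le n$. Apply the second fact to $A$ with $t=n^{1/4}$. Apply it also, with $t=10n/p$, to the at most $(en/p)^p$ submatrices having $n-p$ columns. Deleting columns does not increase $\|G_S^\dagger\|$.

For (c), condition on $\hat A_P=(a_i)_{i\in P}$, whose norm we may assume to be at most 6. The variables $\sqrt m\|\hat A_P^Tg_j\|$, $j\notin P$, are independent and have mean square $|P|$. By Gaussian concentration, each lies outside $[\frac12\sqrt{|P|},2\sqrt{|P|}]$ with probability at most $2e^{-c|P|}$. The union bound over sets of size $p$ is $n^p(2ne^{-cp})^{\sqrt n}$, and its sum over $p\ge\sqrt n$ is $o(1)$.

For (d), the inner product of $a_j$ with a fixed unit vector has density at most $\sqrt m$. Fix a sparse unit vector $v$ and condition on the columns in its support. By (a), we may assume $\|\sum_iv_ia_i\|\ge\frac12$. The number of other indices with $|(Hv)_j|\le4t/\sqrt m$ is dominated by a binomial variable of mean at most $16tn$. It exceeds $96tn$ with probability at most $2^{-96tn}$. Take a union bound over dyadic $t$ and over an $n^{-2}$-net of the sparse unit vectors, which has at most $(3n^3)^{2\varphi n}$ points. □

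Part (a) has a consequence that we use repeatedly. If $v$ has at most $r$ nonzero entries and $\tau>0$, then

$$\varepsilon:=\frac{\|v\|^2\ln n}{m\tau^2}\le c\quad\Longrightarrow\quad\#\{j:|(Hv)_j|\ge\tau\}\le C\varepsilon r.\tag{4}$$

Indeed, if $L$ is the set being counted, then (a) with $S=L\cup\operatorname{supp}v$ gives $|L|\le C\varepsilon(|L|+r)$.

## 3 | THE LOWER BOUND

The following bound holds for all sequences simultaneously, so it covers rules that know $x_\star$.

**Theorem 2.** *For the Gaussian problem with $m\ge n$, w.h.p. every column sequence satisfies*

$$\mathcal E_k\ge n^{-3}m^{-8k/n}\mathcal E_0,\qquad k=0,1,2,\dots.$$

*Proof.* Condition on $A$ and put $\Gamma=\max_i\sum_{j\ne i}|H_{ij}|^{-1}\ge1$. An immediate repetition of an index has no effect, and additional steps cannot increase the energy. So it suffices to consider sequences with $j_l\ne j_{l-1}$.

Relaxing $j$ projects $A(x_\star-x)$ orthogonally onto the $(n-1)$-dimensional space $\mathcal H_j=\operatorname{range}(A)\cap a_j^\perp$. As a map from $\mathcal H_i$ to $\mathcal H_j$, this projection has singular values $1,\dots,1,|H_{ij}|$.

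For a fixed sequence, $A(x_\star-x_1)$ is Gaussian on $\mathcal H_{j_0}$ with density at most $(2\pi\lambda)^{-(n-1)/2}$. A ball of squared radius $\varepsilon$ in dimension $d$ has volume at most $(2\pi e\varepsilon/d)^{d/2}$. Therefore

$$\Pr(\mathcal E_k\le\varepsilon)\le\Big(\frac{e\varepsilon}{(n-1)\lambda}\Big)^{(n-1)/2}\prod_{l=1}^{k-1}|H_{j_{l-1}j_l}|^{-1}.$$

The products sum, over all sequences, to at most $n\Gamma^{k-1}$. Take

$$\varepsilon_k=e^{-3}(n-1)\lambda\,(2\Gamma)^{-2k/(n-1)}$$

and sum over $k\ge1$. Except with probability $ne^{1-n}$, all sequences satisfy $\mathcal E_k>\varepsilon_k$ for all $k\ge1$.

Each $H_{ij}$ with $i\ne j$ has density at most $\sqrt m$, so w.h.p. $\min_{i\ne j}|H_{ij}|\ge(n^2\sqrt m\ln n)^{-1}$. Then $(2\Gamma)^{2/(n-1)}\le m^{8/n}$. Finally, w.h.p. $\lambda\ge cmn^{-5/2}$ and $\mathcal E_0\le Cmn$. □

## 4 | THE ZERO-CROSSING ORDERING

In this section, $n\le m\le n/\varphi$. We call $z\ne0$ *concentrated* if

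$$|z_j|\le\rho\|z\|/\sqrt m\quad\text{for all but at most }\varphi n\text{ indices }j.$$

By Lemma 1(a), such a vector has energy $(1+o(1))\|z\|^2$, whatever the smallest singular value of $A$. We first make the error concentrated. We then contract it by cycles, each of which returns a concentrated error.

### 4.1 | The starting phase

**Lemma 2.** *For the Gaussian problem with $n\le m\le n/\varphi$, w.h.p. some sequence of at most $n^{9/4}$ steps makes $z$ concentrated.*

*Proof.* We work with $w=x_\star-x$ and use exact solves until the last paragraph. The notation $O^*(t)$ means a quantity bounded in modulus by $\varphi^{-C}t$. We take $\alpha$ so small that the finitely many factors $\varphi^{-C}$ below are at most $n^{1/100}$.

*The process.* Condition on $x_\star$. W.h.p. we can choose $p_0=\lfloor\varphi n/2\rfloor$ indices $i_0,i_1,\dots$ at which the entries $\zeta_0,\zeta_1,\dots$ of $x_\star$ have moduli in $[1,2]$. Let $P_t=\{i_t,i_{t+1},\dots\}$ and $p_t=|P_t|$. Define $T$ by $p_T=\lceil\varphi^{60}n\rceil$.

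At time $t$, the indices are partitioned into the untouched set $P_t$, a free set $U_t$, and a frozen set $F_t$. Initially $F_0=\emptyset$, and $w^0$ is obtained by solving on $U_0$. To obtain $w^{t+1}$, solve on $U_t\cup\{i_t\}$. Then $i_t$ becomes free, and every $j\in U_t$ with $w_j^tw_j^{t+1}\le0$ becomes frozen.

Let $\Pi_t$ be the orthogonal projector onto $\operatorname{range}(G_{U_t})^\perp$. Its rank is $D_t=m-n+p_t+|F_t|$. Put

$$y_t=G_{P_t}w^t_{P_t},\quad X_t=\|w^t_{P_t}\|^2,\quad f_t=G_{F_t}w^t_{F_t},\quad r_t=Gw^t=\Pi_t(y_t+f_t),\quad R_t=\|r_t\|^2.$$

The process up to time $t$ is measurable with respect to $\mathcal F_t=\sigma(y_t;\,g_j,\ j\notin P_t)$. Gaussian regression gives

$$g_{i_t}=\frac{\zeta_t}{X_t}y_t+\nu_t\gamma_t,\qquad\nu_t^2=\frac{1-\zeta_t^2/X_t}{m},$$

where $\gamma_t$ is a standard Gaussian vector independent of $\mathcal F_t$. In particular, the variables $\xi_t=\gamma_t^Tr_t/\sqrt{R_t}$ are independent and standard normal.

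Set $d_t=g_{i_t}^Tr_t/\|\Pi_tg_{i_t}\|^2$ and $\kappa_t=d_t\zeta_t/X_t$. The solve subtracts $d_t$ from entry $i_t$ and adds $d_tG_{U_t}^\dagger g_{i_t}$ on $U_t$. Since $w^t_{U_t}=-G_{U_t}^\dagger(y_t+f_t)$, we obtain

$$w^{t+1}_{U_t}=(1-\kappa_t)w^t_{U_t}-\kappa_tG_{U_t}^\dagger f_t+d_t\nu_tG_{U_t}^\dagger\gamma_t,\qquad R_{t+1}=R_t-d_t\,g_{i_t}^Tr_t.\tag{5}$$

*The frozen entries are small.* W.h.p., for all $t$,

$$\|y_t\|\le C\sqrt{p_t},\qquad\|G_{U_t}^\dagger\|=O^*(1),\qquad\|\Pi_ty_t\|^2\ge\frac{p_t^2}{2n},$$

$$|\xi_t|\le\ln n,\qquad\big|\|\Pi_t\gamma_t\|-\sqrt{D_t}\big|\le\ln n,\qquad\|G_{U_t}^\dagger\gamma_t\|_\infty=O^*(1).$$

The first two bounds follow from Lemma 1. The third holds because the squared distance of $y_t$ from the span of all columns outside $P_t$ has the law of $(X_t/m)\chi^2_{m-n+p_t}$. The others are conditional Gaussian tail bounds.

It follows that $R_t\le R_0\le Cn$ and $\|\Pi_tg_{i_t}\|^{-2}=m/D_t+O^*(n^{-1/2})$. Hence $d_t=O^*(1)$ and $\kappa_t=O^*(1/n)$. By (5), a newly frozen entry has modulus at most $O^*(1/n)\|f_t\|+O^*(n^{-1/2})$. As long as the frozen entries are at most 1 in modulus, $\|f_t\|\le3\sqrt n$. Induction therefore gives

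$$\|w^t_{F_t}\|_\infty=O^*(n^{-1/2}),\qquad\|f_t\|=O^*(1),\qquad1/R_t=O^*(1/n).\tag{6}$$

*The noise in (5) is large in total.* From $y_t^Tr_t=R_t-f_t^Tr_t$ we get

$$g_{i_t}^Tr_t=\frac{\zeta_tR_t}{X_t}+\sqrt{\frac{R_t}m}\,\xi_t+O^*(n^{-1/2}),\qquad d_t=\frac m{D_t}\,g_{i_t}^Tr_t+O^*(n^{-1/2}).\tag{7}$$

Consequently,

$$\ln\frac{R_{t+1}}{R_t}-\ln(1-\kappa_t)=-\frac{\xi_t^2}{D_t}-\frac{\zeta_t\sqrt{mR_t}}{D_tX_t}\,\xi_t+O^*(n^{-3/2}).$$

Both coefficients are $\mathcal F_t$-measurable, and they are $O^*(1/n)$ on the event $R_0\le Cn$. Define $\Lambda_t=\prod_{l<t}(1-\kappa_l)$ and $S_t=\sum_{l<t}1/D_l$. Doob's $L^2$ inequality shows that w.h.p., uniformly in $t$,

$$R_t/\Lambda_t=(1+o(1))R_0e^{-S_t}.$$

In particular, $1/\Lambda_t=O^*(1)$. By (7) and $R_0\ge p_0^2/(2n)$, whenever $\zeta_t\xi_t\ge0$ we have

$$\frac{|d_t|}{\Lambda_{t+1}}\ge c\,\frac{m\,p_0^2\,e^{-S_t}}{n\,D_t\,p_t}.\tag{8}$$

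Let $q=\lceil\varphi^{20}n\rceil$, and define $t^*$ by $p_{t^*}=q$. W.h.p., $\zeta_t\xi_t\ge0$ for at least a third of the times in each of the windows $q<p_t\le2q$ and $p_T<p_t\le2p_T$. Note that $e^{-S_t}\ge p_t/p_0$ and that $D_t-p_t$ is nondecreasing. There are two cases.

- If $D_{t^*}\le2q$, then $D_t\le3q$ in the first window. There the right side of (8) is at least $cp_0/q$.
- If $D_{t^*}>2q$, then $D_t>q$ for $t\ge t^*$, so $S_t\le S_{t^*}+1$. In the second window, the right side of (8) is at least $cp_0q/(np_T)$.

In both cases,

$$\sum_{t<T}(d_t/\Lambda_{t+1})^2\ge c\varphi^{-18}n\ge c\varphi^{-17}m.\tag{9}$$

*Almost all indices freeze.* For $j\in U_0$, define

$$M_j(t)=\sum_{l<t,\ j\in U_l}\frac{d_l\nu_l}{\Lambda_{l+1}}(G_{U_l}^\dagger\gamma_l)_j.$$

Given $\mathcal F_l$, the numbers $d_l$ and $\Lambda_{l+1}$ depend only on $\Pi_l\gamma_l$, which is independent of $G_{U_l}^\dagger\gamma_l$. Thus each increment is a centered Gaussian conditionally on $\mathcal F_l$ and $\Pi_l\gamma_l$. By inserting independent Brownian bridges, we may regard $M_j$ as a Brownian motion sampled at the cumulative conditional variances.

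Let $\mathcal B_j$ be the event that these variances are each at most $n^{-1/2}$, that their sum is at least $\varphi^{-16}$, and that $\operatorname{sign}(w_j^0)M_j(t)\ge-2\varphi^{-3}$ for all $t\le T$. Except with probability $e^{-c\sqrt n}$, a Brownian motion oscillates by at most 1 on each subinterval of $[0,\varphi^{-16}]$ of length $n^{-1/2}$. The reflection principle therefore gives $\Pr(\mathcal B_j)\le C\varphi^5$. By Markov's inequality, w.h.p. at most $\varphi^2n$ of these events occur.

While $j$ is free, (5) gives $|w_j^t/\Lambda_t-w_j^0-M_j(t)|\le\varepsilon_j$, where

$$\varepsilon_j=\sum_{l<T,\ j\in U_l}\frac{|\kappa_l|}{\Lambda_{l+1}}\,|(G_{U_l}^\dagger f_l)_j|.$$

By (6), the vector $(\varepsilon_j)$ has norm $O^*(1)$. Lemma 1(b) gives $\|w^0_{U_0}\|\le C\varphi^{-3/2}\sqrt n$. So all but $C\varphi^3n$ indices of $U_0$ have $\varepsilon_j\le1$ and $|w_j^0|\le\varphi^{-3}$.

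If such an index never freezes, then $\mathcal B_j$ occurs. Indeed, $w_j^t$ keeps its sign and each conditional variance is $O^*(1/n)$. The variances sum to at least $\varphi^{-16}$ by (9), because row $j$ of $G_{U_l}^\dagger$ has norm at least $1/\|g_j\|$. Hence at most $p_0+C\varphi^3n+\varphi^2n\le\varphi n$ indices lie outside $F_T$. By (6) and $\|w^T\|\ge\sqrt{p_T}$, the frozen entries are at most $n^{-1/4}\|w^T\|/\sqrt m$ in modulus.

Finally, keep the same sets and carry out each solve approximately, as in (3). By Lemma 1(b), this takes $O^*(n^2)\le n^{9/4}$ steps in all. Exact solves are nonexpansive in the energy norm, so the errors add up to at most $n^{-19}\sqrt{\mathcal E_0}$. Since w.h.p. $\mathcal E_0\le Cmn$ and $\lambda\ge cmn^{-5/2}$, the result is within Euclidean distance $n^{-10}$ of $w^T$. The corresponding $z$ is concentrated. □

### 4.2 | The contraction cycle

The rest of this section concerns a fixed matrix with the properties in Lemma 1.

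By (2), we want to relax $j$ when $h_j$ passes through zero. The difficulty is that each such step disturbs the other fields, and may push them across zero before their turn. We therefore reduce each entry in stages and give priority to the smallest entries.

Put $\theta=\varphi^{1/8}$ and $K=\lceil2/\alpha\rceil$. We use the following terms.

- An index is *finished* if $|z_j|\le n^{-1/4}$.
- A *target* is an index $j$ with $|z_j|\le1$ to which a sign $\omega_j$ has been assigned. It is *live* until it is finished or discarded.
- A live target has *level* $k$ if $\theta^{k+1}<|z_j|\le\theta^k$. Necessarily $0\le k<K$.
- A live target of level $k$ is *safe* if $\omega_jh_j>\theta^{k+1}$, and *almost safe* if $\omega_jh_j\ge\theta^{k+1}/2$.

A step of length at most $C$ changes every field by at most $C\sqrt{(\ln n)/m}$, whereas $\theta^{k+1}\ge n^{-0.26}$. Such a step therefore leaves every other safe target almost safe.

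**Method 1** (The procedure $\mathrm{Settle}(k)$ on a set $\mathcal C$ of targets)

> 1. If $k=K$, return. Otherwise call $\mathrm{Settle}(k+1)$.
> 2. While some live $j\in\mathcal C$ of level $k$ has $0\le\omega_jh_j\le\theta^{k+1}$, relax $j$ and call $\mathrm{Settle}(k+1)$.
> 3. Discard the live members of $\mathcal C$ of level $k$ that are not safe.

Each step has length at most 2, decreases $|z_j|$, and either finishes $j$ or raises its level. In particular, the procedure terminates.

**Lemma 3.** *Let $\mathcal C$ consist of at most $C\varphi^{1/2}n$ almost safe targets. After $\mathrm{Settle}(0)$, all its live members are safe. If $r$ steps were made, at most $CK\varphi^{1/4}r\ln n$ targets were discarded.*

*Proof.* By downward induction on $k$, all live members of level at least $k$ are safe when $\mathrm{Settle}(k)$ returns.

They are also almost safe whenever $\mathrm{Settle}(k)$ is called. A call from line 1 inherits this property. Before a call from line 2, the members of the higher levels were safe, and one step has been made since. The index relaxed in that step has $|z_j|=\omega_jh_j$, so it is finished or safe.

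Consider a call of $\mathrm{Settle}(k)$ that makes $r'$ steps, including those of its subcalls. No target enters level $k$ during the call. A target discarded in its line 3 has $\omega_jh_j<0$, so its field has changed by at least $\tau=\theta^{k+1}/2$.

The change of $z$ during the call has at most $\min(r',|\mathcal C|)$ nonzero entries, each of modulus at most $2\theta^k$. Thus (4) applies with $\varepsilon\le C\varphi^{1/2}\theta^{-2}\ln n$, and line 3 discards at most $C\varphi^{1/4}r'\ln n$ targets. Calls with the same $k$ are disjoint in time. Summing over them and over $k$ proves the claim. □

**Lemma 4.** *Let $n\le m\le n/\varphi$, and let $A$ have the properties in Lemma 1. From every concentrated $z$, some sequence of at most $8Kn$ steps leads to a concentrated $z'$ with $\|z'\|\le Cn^{-1/8}\|z\|$.*

*Proof.* Normalize $\|z\|=\sqrt m$, so that $|z_j|\le\rho$ outside a set $U$ with $|U|\le\varphi n$. We create a set of entries of comparable size and then remove them gradually, thereby moving the other fields through zero.

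*Step 1. Creating the driving entries.* Suppose that $z=v+u$, where $v$ has at most $2\varphi n$ nonzero entries, $\|v\|=(1+o(1))\sqrt m$, and $\|u\|_\infty\le\rho$. We have $\|Hu\|\le C\rho\sqrt n$ and $\|h\|^2\le Cn$. Together with Lemma 1(d) for a small constant $t$, this shows that at least $n/3$ indices have $c_0\le|h_j|\le C_0$, for absolute constants $c_0,C_0>0$.

We can therefore relax, one at a time, $N_0=\lfloor\varphi n/8\rfloor$ distinct indices outside $U$ whose new entries have moduli in $[c_0,C_0]$. The assumed decomposition persists during these steps. Call the set of these indices $P_0$, and put $W=U\cup P_0$.

Entries outside $W$ will never increase in modulus. Hence, from now on,

$$\|Hz_{W^c}\|^2\le C\rho^2n=Cn^{4/5}.\tag{10}$$

*Step 2. Planning the sign changes.* We choose absolute constants $p,\eta\in(0,\frac12)$ and $C_1$ below. Put

$$J=\lceil C_1\ln(1/\varphi)\rceil,\qquad N_t=p^tN_0,\qquad\sigma_t=\sqrt{N_t/m},\qquad0\le t\le7J.$$

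Since $\sigma_t\ge\varphi^C$, we may take $\alpha$ so small that $\sigma_t\ge n^{-1/100}$. Then $N_t\ge n^{0.98}$.

For nested sets $P_0\supset P_1\supset\dots\supset P_{7J}$, let $v_t$ be the restriction of the present $z$ to $P_t$, and let $Y_j^t=(Hv_t)_j/\sigma_t$. We say that $j\notin P_0$ *flips at $t$* if $Y_j^t$ and $Y_j^{t+1}$ have opposite signs and moduli at least $\eta$. Divide the times $0\le t<7J$ into seven consecutive *periods* of length $J$.

We claim that the sets can be chosen so that $|P_t|=(1+o(1))N_t$ and, in each period, all but $\varphi n/8$ indices outside $P_0$ flip.

Given $P_t$, retain each of its elements independently with probability $p$. By Lemma 1(c), apart from $\sqrt n$ exceptional indices, $Y_j^{t+1}$ has mean $\sqrt p\,Y_j^t$ and variance in $[c,C]$, with bounds independent of $p$. Its independent summands are uniformly $o(1)$. The Berry–Esseen theorem gives a constant $q\in(0,\frac12)$, independent of $p$ and $\eta$, such that $j$ flips with probability at least $q$ if $\eta\le|Y_j^t|\le p^{-1/2}$. It also gives $\Pr(|Y_j^{t+1}|<\eta)\le C\eta$.

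Use the weight $\psi(Y)=1+\delta Y^2+\mathbf 1_{\{|Y|<\eta\}}$. Then

$$\mathbb E\big[\psi(Y_j^{t+1})\mathbf 1_{\{\text{no flip}\}}\big]\le\Pr(\text{no flip})+\delta p(Y_j^t)^2+C\delta+C\eta.$$

Choose $\delta,\eta>0$ with $\delta+C\delta+C\eta\le q/2$, and put $p=\delta/2$. The right side is at most

- $1+q/2$, if $|Y_j^t|<\eta$;
- $1-q/2$, if $\eta\le|Y_j^t|\le p^{-1/2}$;
- $1+q/2+p\delta(Y_j^t)^2$, if $|Y_j^t|>p^{-1/2}$, in which case $\delta(Y_j^t)^2>2$.

In every case it is at most $(1-q/2)\psi(Y_j^t)$.

Consider the total weight of the indices that have neither flipped nor been exceptional in the current period. By Markov's inequality, it is multiplied by at most $1-q/4$ with probability at least $q/4$. By Chebyshev's inequality, $|P_{t+1}|/(p|P_t|)$ is within $n^{-1/4}$ of 1 with probability $1-o(1)$. Fix an outcome with both properties.

At the start of a period, the total weight is at most $2n+\|Hv_t\|^2/\sigma_t^2\le Cn$. For a suitable $C_1$, it is at most $\varphi n/10$ at the end. Since $\psi\ge1$ and at most $J\sqrt n$ indices are exceptional, the claim follows.

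*Step 3. Executing the plan.* We perform rounds $t=0,\dots,7J-1$. At the start of round $t$, the vector $z$ agrees with $v_t$ on $P_t$.

We need the following consequence of (4) and (10). If $l\in\{t,t+1\}$ and $\|(z-v_l)_W\|\le C\theta\sqrt{N_t}$, then

$$|h_j-(Hv_l)_j|<\eta\sigma_{t+1}/2\quad\text{for all but }C\varphi^{5/4}n\ln n\text{ indices}.\tag{11}$$

To see this, apply (4) to $(z-v_l)_W$ with $\tau=\eta\sigma_{t+1}/4$, and apply Markov's inequality to (10).

Round $t$ begins with a solve, to the accuracy in (3), on the set $Q$ of unfinished indices in $W\setminus P_t$. Since $\|H_{WW}\|^2\le C\varphi\ln n$ and all entries outside $Q\cup P_t$ are at most $\rho$ in modulus, we then have

$$\|(z-v_t)_W\|\le C\sqrt{\varphi N_t\ln n}+C\rho\sqrt n\le\varphi^{1/3}\sqrt{N_t},\qquad\|s_Q\|_\infty\le n^{-10}.\tag{12}$$

The first period treats the class $U$, and the other six treat the class $W^c$. Take the unfinished indices of the current class whose first flip in the current period is at $t$, and put $\omega_j=\operatorname{sign}Y_j^t$. Those with $|z_j|\le1$ and $\omega_jh_j\ge\eta\sigma_t/2$ are the targets of the round. By (11) and (12), these two conditions exclude at most $C\varphi^{5/4}n\ln n$ indices.

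Targets in $W^c$ are safe, because $\eta\sigma_t/2>\rho$. Targets in $U$ belong to $Q$, so by (12) they are safe up to an error $n^{-10}$. This error does not affect their being almost safe after one step.

Now repeat the following as long as some $i\in P_t\setminus P_{t+1}$, not yet relaxed in this round, has $|h_i|\le\theta$.

1. Relax $i$. This step has length at most $C_0+1$.
2. Let $\mathcal C$ be the set of all live targets if the class is $U$, and the set of live targets with $|h_j|\le2\rho$ if the class is $W^c$.
3. Run $\mathrm{Settle}(0)$ on $\mathcal C$. Then discard the live targets outside $\mathcal C$ that are not safe.

Each repetition ends with all live targets safe, so they are almost safe when the next set $\mathcal C$ is formed. To apply Lemma 3, it remains to check that $|\mathcal C|\le C\varphi^{1/2}n$. This is clear for the class $U$. For the class $W^c$, the untouched entries in $P_{t+1}$ give $\varphi^{1/2}\|z_W\|/\sqrt m\ge2n^{-1/50}$. Hence every $j\in\mathcal C$ satisfies

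$$|(Hz_W)_j|\le\varphi^{1/2}\|z_W\|/\sqrt m\qquad\text{or}\qquad|(Hz_{W^c})_j|\ge n^{-1/50}.$$

Lemma 1(d) and (10) give the required bound.

Discards outside $\mathcal C$ occur only for the class $W^c$. For such a target, $\omega_jh_j$ has fallen from above $2\rho$ to below $\rho$ during $\mathrm{Settle}(0)$, while each entry of $z$ has changed by at most $2\rho$. By (4), these discards also obey the bound of Lemma 3.

When the repetition stops, let $L$ be the set of unrelaxed indices in $P_t\setminus P_{t+1}$. We have $\|z_W\|\le C\sqrt{N_t}$, and so

$$|L|\theta^2\le\|h_W\|^2\le C\varphi N_t\ln n.$$

The relaxed entries of $P_t\setminus P_{t+1}$ are at most $\theta$ in modulus, and the entries in $W\setminus P_t$ have not grown since (12). Hence $\|(z-v_{t+1})_W\|\le C\theta\sqrt{N_t}$. Every target has $\omega_j(Hv_{t+1})_j\le-\eta\sigma_{t+1}$, whereas every live target has $\omega_jh_j>0$. By (11), at most $C\varphi^{5/4}n\ln n$ targets are still live. This ends the round.

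*Step 4. Counting.* Within a period, each index is a target at most once, and as a target it is relaxed at most $K$ times. An index that is finished at the end of a round is not touched in later rounds. So, if the current class has $M$ unfinished indices at the start of a period, at its end it has at most

$$\frac{\varphi n}8+CJ\varphi^{5/4}n\ln n+CK^2\varphi^{1/4}M\ln n\le\frac{\varphi n}7+\varphi^{1/5}M.$$

One period leaves at most $\varphi n/4$ unfinished indices in $U$, and six periods leave at most $\varphi n/4$ in $W^c$. Including those in $P_0$, the set $U'$ of all unfinished indices has $|U'|\le\varphi n$.

Choose $P\subset P_{7J}$ with $|P|=\lceil n^{3/4}\rceil$, and solve on $U'\setminus P$ as in (3). Call the result $z'$. Its entries outside $U'$ are at most $n^{-1/4}$ in modulus, and Lemma 1(a) gives $cn^{3/8}\le\|z'\|\le Cn^{3/8}$. Thus $\|z'\|\le Cn^{-1/8}\sqrt m$. Moreover,

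$$\rho\|z'\|/\sqrt m\ge cn^{-9/40-\alpha/2}\ge n^{-1/4},$$

so $z'$ is concentrated.

The targets account for at most $7Kn$ steps. By (3), all other steps number $O(\varphi n\ln^2n)=o(n)$. □

## 5 | THE OPTIMAL CONVERGENCE RATE

It remains to treat $m>n^{1+\alpha}$. In this range the columns are nearly orthogonal and GRCD itself suffices. The proof uses the classical dyadic decomposition of Rademacher and Menshov.

**Lemma 5.** *If $\mu:=2\|H\|\log_2(4n)\le\frac12$, then every realization of GRCD satisfies $\mathcal E_{k+2n}\le16\mu^2\mathcal E_k$ for all $k$.*

*Proof.* We may take $k=0$. Let $h^l$ be the field before step $l$, and let $d_l$ be the value of $s_{j_l}$ at that time. Then $\sum_ld_l^2\le\mathcal E_0$. Since $\|H\|\le\frac12$, the GRCD criterion gives $d_l^2\ge\mathcal E_l/(4n)$.

For an interval $I\subset\{0,\dots,2n-1\}$, let $\Delta_I$ denote the change during the steps in $I$. Let $V^2$ be the maximum of $\sum_I\|\Delta_Iz\|^2$ over families of disjoint intervals. Consider any family of pairs $(j,I)$ in which intervals with the same $j$ are disjoint. We claim that

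$$\Big(\sum_{(j,I)}|\Delta_Ih_j|^2\Big)^{1/2}\le\mu V.\tag{13}$$

Split each $I$ into dyadic intervals, at most two of each length. Each of the at most $\log_2(4n)$ lengths contributes at most $\sqrt2\|H\|V$, and the triangle inequality gives (13).

If $l$ and $l'$ are the first and last steps in $I$ that relax $j$, then (2) gives $\Delta_Iz_j=-d_l-(h_j^{l'}-h_j^l)$. Hence $V\le\sqrt{\mathcal E_0}+\mu V$, so $V\le2\sqrt{\mathcal E_0}$.

At least $n$ of the $2n$ steps repeat an earlier index. If step $l'$ relaxes $j$ and the previous relaxation of $j$ was step $l$, then $d_{l'}=h_j^{l'}-h_j^l$. Applying (13) to these steps gives $n\cdot\mathcal E_{2n}/(4n)\le4\mu^2\mathcal E_0$. □

We can now establish the main result.

**Theorem 3.** *There is an absolute constant $c_\star>0$ such that, for the Gaussian problem, the following statements hold with probability tending to one as $n\to\infty$, uniformly in $m\ge n$.*

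*(i) Every column sequence satisfies $\mathcal E_k\ge n^{-3}m^{-8k/n}\mathcal E_0$ for all $k\ge0$.*

*(ii) Some column sequence, depending on $A$ and $x_\star$, satisfies $\mathcal E_k\le m^{-c_\star k/n}\mathcal E_0$ for all $k\ge n^{5/2}$.*

*Consequently, the supremum of the exponents of all sequences lies between $c_\star(\ln m)/n$ and $8(\ln m)/n$.*

*Proof.* Statement (i) is Theorem 2.

For (ii), first let $m\le n^{1+\alpha}$. Apply Lemma 2 once and then Lemma 4 indefinitely. This is possible because Lemma 4 holds for every concentrated vector. Each cycle multiplies the energy by at most $Cn^{-1/4}\le m^{-1/5}$. For $k\ge n^{5/2}$, at least $k/(16Kn)$ cycles are completed within $k$ steps. The energy never increases, so $\mathcal E_k\le m^{-k/(80Kn)}\mathcal E_0$.

Next let $m\ge n^{1+\delta}$ with a fixed $\delta\in(0,1]$. By Lemmas 1(a) and 5, GRCD satisfies

$$\mathcal E_{k+2n}\le C\frac nm(\ln n)^2\mathcal E_k\le m^{-\delta/3}\mathcal E_k.$$

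Therefore

$$\mathcal E_k\le m^{-\delta k/(12n)}\mathcal E_0,\qquad k\ge2n.\tag{14}$$

Taking $\delta=\alpha$ completes the proof. □

**Corollary 1.** *Fix $\delta\in(0,1]$. For the Gaussian problem with $m\ge n^{1+\delta}$, w.h.p. no column sequence has an exponent more than $96/\delta$ times that of any realization of GRCD.*

*Proof.* Compare (14) with Theorem 2. □

*Remark 1.* For RCD with fixed $A$ and $x_\star$, we have $\mathbb E(x_k-x_\star)=(I-A^TA/\|A\|_F^2)^k(x_0-x_\star)$. By Jensen's inequality, for almost every $x_\star$ the expected energy decays with exponent at most $-2\ln(1-\lambda/\|A\|_F^2)$. For square Gaussian matrices, the optimal exponent therefore exceeds this exponent, and that of the bound in Theorem 1, by a factor of order $n^2\ln n$. For a fixed ratio $m/n>1$, the factor has order $\ln n$.

*Remark 2.* The ordering of Section 4 uses the fields $h_j=s_j-z_j$, and hence $x_\star$. It shows what column selection can achieve, and that Theorem 2 has the right order, but it is not a practical solver. The constant $c_\star$ produced by the proof is small, and the required $n$ is large.

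## 6 | CONCLUDING REMARKS

For large Gaussian least-squares problems with $m\ge n$, the best exponent attainable by choosing the working columns in (1) has order $(\ln m)/n$ with high probability. When $m\ge n^{1+\delta}$ for a fixed $\delta>0$, no selection criterion improves on the exponent of GRCD by more than a constant factor. When the matrix is square or nearly square, the same order is attained by timing the steps at zero crossings of the fields, so the small singular values do not limit the optimal asymptotic rate.

We have not determined the sharp constant, or the true exponent of GRCD when $m=n^{1+o(1)}$. It also remains open whether an inexpensive selection rule attains the optimal order in that range.
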